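# EXACT MINIMAX RISK FOR RANDOM EFFECTS DENSITIES UNDER GAUSSIAN NOISE: THE COST OF DIFFERENCING OUT THE INTERCEPT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j}$ with $N$ individuals, a fixed number of times, Gaussian noise and arbitrarily dependent random effects. The usual deconvolution estimators of the slope density begin by eliminating the intercept. We show that this is suboptimal when the intercept is sub-Gaussian and the times are not centred. On Sobolev balls, we find the exact asymptotic minimax risk for any linear combination of the effects, under a Gaussian-type tail constraint. For slope densities with Gaussian Fourier decay, we find the minimax exponent. It exceeds that of every difference-based estimator below an explicit smoothness threshold. For a sub-Gaussian intercept and times $T+j\Delta$, with $T\neq0$ and $\Delta\to0$, uniform consistency on Sobolev balls is possible if and only if $\log(1/\Delta)=o(\log N)$, whereas differences require $\Delta^2\log N\to\infty$. Finally, for fixed times and intercept tails of order $e^{-|x|^p}$ with $p>2$, an estimator that does not know the tails is asymptotically as accurate on Sobolev balls as if the intercepts were observed.

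**Keywords.** Linear mixed-effects model, Deconvolution, Exact minimax risk, Hermite functions

**MSC 2020 subject classification** 62G07, 62C20

## 1. Introduction

In a longitudinal study, many individuals are each measured a few times, and one often wants the distribution of their rates of change. The simplest model gives each individual its own straight line:

$$Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j},\qquad k=1,\dots,N,\quad j=1,\dots,J. \tag{1}$$

The following assumptions are in force throughout.

- [A1] $J\ge2$ is fixed, and the times $t_j$ are known and not all equal.
- [A2] The $\varepsilon_{k,j}$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known (except in Section 5.2).
- [A3] The vectors $B_k=(\alpha_k,\beta_k)^\top$ are i.i.d. with unknown law $P$. Their two components may depend on each other in any way.
- [A4] The $B_k$ are independent of the noise.

Comte and Samson [2012] estimate the density $f_\beta$ by deconvolving differences of consecutive observations. For Gaussian noise and Sobolev regularity $b$, their mean integrated squared error has the order $(\log N)^{-b}$ familiar from Fan [1991]. They point out that super smooth densities allow faster rates, and they give no lower bound. Dion [2014] and Mabon [2015] develop further adaptive deconvolution estimators for this model. In econometrics, Arellano and Bonhomme [2012] recover the law of the coefficients by deconvolving individual least squares estimators; see also Botosaru and Powell [2026].

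Two variances play a role here. With $\bar t=J^{-1}\sum_jt_j$, they are

$$s_\infty^2=\frac{\sigma^2}{\sum_j(t_j-\bar t)^2},\qquad s_0^2=\frac{\sigma^2}{\sum_jt_j^2}. \tag{2}$$

The first is the error variance of the least squares slope. The second is the error variance available to an oracle who observes $\alpha_k$. Once the intercept is eliminated, what remains is ordinary deconvolution with noise variance $s_\infty^2$. Sharp asymptotics for such problems go back to Efromovich [1997] and Butucea and Tsybakov [2008]. On a Sobolev ball of squared radius $L$, the resulting benchmark is $\frac L{2\pi}(s_\infty^2/\log N)^b$.

Since the law of $\alpha$ given $\beta$ is unknown, one might expect this benchmark to be optimal. In fact the answer depends on the tails of the intercept. For fixed times and $\mathbb E\exp(\alpha^2/2\tau^2)\le M$, we prove that the minimax risk is equivalent to $\frac L{2\pi}(s_\tau^2/\log N)^b$, where

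$$s_\tau^2=s_0^2+(s_\infty^2-s_0^2)\,\Psi\!\left(\frac{\Sigma_{11}}{\tau^2}\right),\qquad \Psi(a)=\frac{\theta\tanh\theta}{2a},\quad \cosh\theta=1+a. \tag{3}$$

Here $\Sigma_{11}$ is the error variance of the least squares intercept. The function $\Psi$ is smaller than $1$, and tends to $1$ at zero and to $0$ at infinity.

The gain goes beyond constants in two cases. For super smooth $f_\beta$ it can be a power of $N$, and we find the exact exponent. When the times cluster around some $T\ne0$ with spacing $\Delta$, the risk depends on $\log(1/\Delta)$ instead of $\Delta^{-2}$.

The mechanism is visible with $t_1=0$ and $t_2=1$. Write $e^{iu\beta}=e^{iu(\alpha+\beta)}e^{-iu\alpha}$. Differencing estimates both factors without bias, and each multiplies the second moment by $e^{\sigma^2u^2}$. If $\alpha$ is bounded, the second factor is close to a polynomial of degree $O(u)$, which costs only $e^{O(u\log u)}$ to estimate. Gaussian tails are the critical case.

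Several of our tools come from earlier work. Meister [2007] uses the compact support of the target to extrapolate its Fourier transform. Gaillac and Gautier [2022] use light-tailed slopes in a similar way in random coefficient regression, and theirs is the closest idea we know. Hermite perturbations for Gaussian mixtures appear in Kim [2014], and the diagonalization behind Lemma 1(i)–(ii) is essentially that of Polyanskiy and Wu [2021]. Section 5.1 uses unbiased estimation of an approximating polynomial, as in Cai and Low [2011]. To our knowledge, the inefficiency of differencing, formula (3) and Theorems 1–4 are new.

Section 2 defines the estimator, and Section 3 gives its risk and the exact minimax risk. Section 4 treats the slope when only the intercept is constrained. Section 5 deals with unknown tails and unknown noise variance. Section 6 evaluates the formulas on an example, and Section 7 concludes. The proofs are in the Appendix.

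## 2. Definition of the estimator

### 2.1. Model and notations

We write $f^*(u)=\int e^{iux}f(x)dx$, $\|\cdot\|$ for the $\mathbb L^2$ norm, and $\gamma_a$ for the $\mathcal N(0,a)$ density. The letters $C,c$ denote positive constants that do not depend on $N$. The target is the density $f_\omega$ of $\omega=\mathbf c^\top B$, for a fixed $\mathbf c\ne0$. This covers $f_\alpha$, $f_\beta$ and the density of $\alpha+\beta t$. The minimax risk over a class $\mathcal P$ is

$$R_N(\mathcal P)=\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\|\hat f-f_\omega\|^2 .$$

Let $\mathbf Z$ be the matrix with rows $(1,t_j)$. The least squares estimator $\hat B_k=(\hat\alpha_k,\hat\beta_k)^\top$ equals $B_k$ plus an independent $\mathcal N(0,\Sigma)$ error, where $\Sigma=\sigma^2(\mathbf Z^\top\mathbf Z)^{-1}$. The $\hat B_k$ are sufficient for $P$. Tails are described by a positive semidefinite matrix $Q$ and a number $M>1$:

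- [A5] $\mathbb E\exp(B^\top QB/2)\le M$.

The choice $Q=0$ imposes nothing.

Let $d\in\{0,1,2\}$ be the rank of $Q$. Write $\Sigma^{1/2}Q\Sigma^{1/2}=\sum_{l=1}^da_l\mathbf o_l\mathbf o_l^\top$ with $a_l>0$ and orthonormal $\mathbf o_l$, and set

$$\mathbf v_l=\sqrt{a_l}\,\Sigma^{-1/2}\mathbf o_l,\quad \kappa_l=\frac{\mathbf c^\top\Sigma\mathbf v_l}{a_l},\quad \mathbf v_0=\mathbf c-\sum_{l=1}^d\kappa_l\mathbf v_l,\quad a_0=\mathbf v_0^\top\Sigma\mathbf v_0 .$$

The vectors $\mathbf v_0,\dots,\mathbf v_d$ are $\Sigma$-orthogonal. Put $x_l=\mathbf v_l^\top B$, $X_l=\mathbf v_l^\top\hat B$, $x=(x_1,\dots,x_d)$ and $X=(X_1,\dots,X_d)$. Then

$$X_l=x_l+\sqrt{a_l}\,\xi_l\quad(0\le l\le d),\qquad \omega=x_0+\kappa^\top x,\qquad B^\top QB=|x|^2, \tag{4}$$

where the $\xi_l$ are independent standard normal variables, independent of $B$. For $1\le l\le d$, define $\theta_l>0$ by $\cosh\theta_l=1+a_l$, and let $\bar\theta=\max(1,\theta_1,\dots,\theta_d)$.

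### 2.2. A Hermite expansion

Let $(h_n)_{n\ge0}$ be the orthonormal Hermite functions. We use two classical facts. The first is $|h_n|\le\pi^{-1/4}$ [Indritz, 1961]. The second is Mehler's formula [Thangavelu, 1993, Chapter 1]: for $t>0$,

$$\sum_{n\ge0}e^{-(n+1/2)t}h_n(x)h_n(y)=\frac1{\sqrt{2\pi\sinh t}}\exp\left(-\frac{(x^2+y^2)\cosh t-2xy}{2\sinh t}\right). \tag{5}$$

Consider one coordinate, with $a>0$ and $\cosh\theta=1+a$. Write $h_n^{(v)}(x)=v^{-1/4}h_n(x/\sqrt v)$, and define

$$e_n=h_n^{(\tanh\theta)},\qquad \tilde e_n=h_n^{(2a\coth\theta)},$$

$$g_n(y)=e^{(2n+1)\theta/4}\,e^{y^2/(4+4a)}\,\tilde e_n(y),\qquad \varphi_n(v)=\int e^{ivx-x^2/2}e_n(x)\,dx .$$

**Lemma 1.** *Let $\xi$ be standard normal.*

*(i) For every real $x$, $\mathbb E\,g_n(x+\sqrt a\,\xi)=e^{x^2/2}e_n(x)$.*

*(ii) If $x$ is standard normal and independent of $\xi$, the variables $\mathbb E[e_n(x)\mid x+\sqrt a\,\xi]$ are orthogonal. The $n$-th has second moment at most $e^{-n\theta}$.*

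*(iii) With $q=e^{-2\theta}$, for complex $|z|<1/q$,*

$$G_v(z):=\sum_{n\ge0}|\varphi_n(v)|^2z^n=\sqrt{\frac{\pi(1-q^2)}{1-q^2z^2}}\;e^{v^2\psi(z)},\qquad \psi(z)=\frac{(1-q)(z-1)}{2(1+qz)}. \tag{6}$$

### 2.3. Estimator of $f_\omega$

For $n\in\mathbb N^d$, let $e_n,\tilde e_n,g_n$ denote tensor products, the $l$-th factor being built with $a_l$. Let

$$|n|=\sum_ln_l,\qquad \Phi_n(u)=\prod_l\varphi_{n_l}(\kappa_lu),\qquad D_n(u)=a_0u^2+\sum_ln_l\theta_l .$$

Expanding $e^{iu\kappa^\top x-|x|^2/2}$ in the basis $(e_n)$ gives

$$e^{iu\omega}=e^{iux_0}\,e^{|x|^2/2}\sum_n\Phi_n(u)e_n(x). \tag{7}$$

The series converges absolutely and uniformly by (6). Lemma 1(i) provides an unbiased estimator of each term, at a variance cost of order $e^{D_n(u)}$. We keep the terms whose cost is at most $N$:

$$\Gamma(u)=e^{iuX_0+a_0u^2/2}\sum_{n:\,D_n(u)\le\log N}\Phi_n(u)g_n(X).$$

Let $\Gamma_k(u)$ be this statistic for individual $k$. For a cutoff $m$, the estimator is

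$$\hat f_m(y)=\frac1{2\pi}\int_{-m}^me^{-iuy}\,\frac1N\sum_{k=1}^N\Gamma_k(u)\,du . \tag{8}$$

When $Q=0$ there is a single, empty, multi-index, and (8) is the usual deconvolution estimator based on the $\mathbf c^\top\hat B_k$.

## 3. Risk bounds and cutoff choice

### 3.1. Risk bound for the estimator

For $|\lambda|\le1$, set

$$\Lambda_\theta(\lambda)=\psi(e^{\lambda\theta})=\frac{\sinh\theta\,\sinh(\lambda\theta/2)}{\cosh((1-\lambda/2)\theta)},\qquad S(\lambda)=\lambda a_0+\sum_{l=1}^d\kappa_l^2\Lambda_{\theta_l}(\lambda). \tag{9}$$

We have $S(0)=0$, and $S(1)=\mathbf c^\top\Sigma\mathbf c$ is the least squares variance. We call $S'(0)$ the effective variance. With $\Psi(0)=1$, it equals

$$s_Q^2=a_0+\frac12\sum_{l=1}^d\kappa_l^2\theta_l\tanh\theta_l=\mathbf c^\top\Sigma^{1/2}\,\Psi(\Sigma^{1/2}Q\Sigma^{1/2})\,\Sigma^{1/2}\mathbf c . \tag{10}$$

**Proposition 1.** *Under [A1]–[A5], for all $\lambda\in[0,1]$ and $u\in\mathbb R$,*

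$$|\mathbb E\Gamma(u)-\mathbb Ee^{iu\omega}|^2+\frac1N\mathbb E|\Gamma(u)|^2\le C(1+u^2)^3N^{-\lambda}e^{u^2S(\lambda)}. \tag{11}$$

*Hence, if $f_\omega\in\mathbb L^2$ and $m\ge1$,*

$$\mathbb E\|\hat f_m-f_\omega\|^2\le\frac1{2\pi}\int_{|u|>m}|f_\omega^*(u)|^2du+Cm^7N^{-\lambda}e^{m^2S(\lambda)}. \tag{12}$$

*The constant $C$ depends only on $M$, on a positive lower bound for the $\theta_l$, and on upper bounds for the $|\kappa_l|$ and for $\lambda\bar\theta$.*

With $\lambda=1$ this is the usual deconvolution bound, up to a power of $m$. The estimator does not depend on $\lambda$, and the improvement comes from taking $\lambda<1$.

### 3.2. Exact minimax risk

For $b>0$, let $|f|_b^2=\int|f^*(u)|^2(1+u^2)^bdu$. Let $\mathcal P_b(L,Q,M)$ be the class of laws that satisfy [A5] and $|f_\omega|_b^2\le L$.

A tail constraint on $\omega$ itself prevents $f_\omega$ from being arbitrarily flat. We therefore introduce

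$$L_0=\inf\{|f_\omega|_b^2:\ P\text{ satisfies [A5]}\}.$$

If $\mathbf c$ is not in the range of $Q$, then $L_0=0$, as one sees by spreading $B$ along the kernel of $Q$.

The next proposition lets the times depend on $N$, subject to the following condition. It holds for every $Q$ when the times are fixed.

- [A6] There is $c_0>0$ such that $\theta_l\ge c_0$, $|\kappa_l|\le1/c_0$ and $s_Q^2\ge c_0\bar\theta$ for large $N$. Moreover, $m_N:=\sqrt{\log N}/s_Q\to\infty$.

**Proposition 2.** *Assume [A1]–[A4], and let $b>0$, $M>1$, $L>L_0$ and $\mathcal P=\mathcal P_b(L,Q,M)$.*

*(i) If [A6] holds and $m=m_N\exp(-m_N^{-1/2})$, then*

$$\sup_{P\in\mathcal P}\mathbb E\|\hat f_m-f_\omega\|^2\le(1+o(1))\frac{L-L_0}{2\pi}\left(\frac{s_Q^2}{\log N}\right)^b .$$

*(ii) If $\tilde Q-Q$ is positive definite and [A6] holds for $\tilde Q$, then*

$$R_N(\mathcal P)\ge(1-o(1))\frac{L-L_0}{2\pi}\left(\frac{s_{\tilde Q}^2}{\log N}\right)^b .$$

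For fixed times, take $\tilde Q=Q+\eta I$ and let $\eta\to0$. Since $\Psi$ is continuous on $[0,\infty)$, formula (10) gives $s_{\tilde Q}\to s_Q$. This proves the main result.

**Theorem 1.** *Assume [A1]–[A4] with fixed times. For every positive semidefinite $Q$, every $b>0$, $M>1$ and $L>L_0$,*

$$R_N(\mathcal P_b(L,Q,M))\sim\frac{L-L_0}{2\pi}\left(\frac{s_Q^2}{\log N}\right)^b\qquad(N\to\infty).$$

*This risk is attained by the estimator of Proposition 2(i), which uses $Q$ but not $b$, $L$ or $M$.*

Since $\theta\tanh\theta<\theta^2<2(\cosh\theta-1)$, we have $\Psi(a)<1$ for $a>0$. Thus $s_Q^2$ is strictly smaller than the least squares variance unless $Q\Sigma\mathbf c=0$.

## 4. Special case of the slope with a light-tailed intercept

From now on $\omega=\beta$, unless Theorem 1 is invoked in general. No tail condition is placed on the slope, and we first assume

$$\mathbb E\exp(\alpha^2/2\tau^2)\le M,\qquad \tau>0,\ M>1. \tag{13}$$

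This is [A5] with $Q=\mathrm{diag}(\tau^{-2},0)$. Then $d=1$, $L_0=0$ and

$$a_0=s_0^2,\qquad a_1=\frac{\Sigma_{11}}{\tau^2},\qquad \kappa_1=-\tau\frac{\sum_jt_j}{\sum_jt_j^2},\qquad \kappa_1^2a_1=s_\infty^2-s_0^2 . \tag{14}$$

So $s_Q$ is the quantity $s_\tau$ of (3). It is smaller than $s_\infty$ exactly when $\bar t\ne0$. The time origin matters because it is the instant at which (13) is imposed.

One can also write $\Psi(a)=\frac1{1+a}\cdot\frac\theta2\coth\frac\theta2$. The first factor alone gives the generalized least squares variance for an intercept known to be $\mathcal N(0,\tau^2)$ and independent of $\beta$. The second factor is the price of knowing only (13).

### 4.1. Super smooth slope densities

For $\rho,L>0$, consider the condition

$$\int|f_\beta^*(u)|^2e^{\rho u^2}du\le L. \tag{15}$$

**Theorem 2.** *Assume [A1]–[A4] with fixed times and $\bar t\ne0$. Let $\mathcal P$ be defined by (13) and (15), and let*

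$$r_\tau=\max_{0<\lambda\le1}\frac{\rho\lambda}{\rho+S(\lambda)},$$

*with $S$ given by (9) and (14). For large $N$,*

$$c\,N^{-r_\tau}(\log N)^{-2}\le R_N(\mathcal P)\le C\,N^{-r_\tau}(\log N)^{7/2}.$$

*The upper bound is attained by (8) with $m^2=r_\tau\log N/\rho$. We have $r_\tau\ge\rho/(\rho+s_\infty^2)$, with strict inequality if and only if*

$$\rho<(s_\infty^2-s_0^2)(\theta_1\coth\theta_1-1).$$

### 4.2. Comparison with differences, and other tails

Call an estimator *difference-based* if it is a function of the $Y_{k,j}-Y_{k,1}$. Examples are the slope estimators of Comte and Samson [2012] and all estimators built on the $\hat\beta_k$. We say that a problem *has level $s$* if its minimax risk is

$$(1+o(1))\frac L{2\pi}\left(\frac{s^2}{\log N}\right)^b\ \text{ under }|f_\beta|_b^2\le L,\qquad N^{-\rho/(\rho+s^2)+o(1)}\ \text{ under (15)}.$$

**Corollary 1.** *Assume [A1]–[A4] with fixed times and $\bar t\ne0$, and let $M>1$.*

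*(i) Under $\mathbb Ee^{|\alpha|^p}\le M$ with $0<p<2$, or with no tail condition, the level is $s_\infty$.*

*(ii) Under $\mathbb Ee^{|\alpha|^p}\le M$ with $p>2$, or under $|\alpha|\le M$, the level is $s_0$. This is also the level when the $\alpha_k$ are observed.*

*(iii) If only difference-based estimators are allowed, the level is $s_\infty$ under each of these conditions and under (13).*

### 4.3. Close observation times

**Theorem 3.** *Assume [A1]–[A4] with $t_j=T+j\Delta_N$, where $T\ne0$ is fixed and $0<\Delta_N\to0$. Let $\mathcal P$ be defined by (13) and $|f_\beta|_b^2\le L$, with $b,L>0$.*

*(i) $R_N(\mathcal P)\to0$ if and only if $\log(1/\Delta_N)=o(\log N)$. In that case*

$$R_N(\mathcal P)\sim\frac L{2\pi}\left(\frac{\tau^2\log(1/\Delta_N)}{T^2\log N}\right)^b .$$

*(ii) A difference-based estimator can be uniformly consistent on $\mathcal P$ if and only if $\Delta_N^2\log N\to\infty$.*

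For example, if $\Delta_N=1/\log N$, no difference-based estimator is uniformly consistent, while (8) has risk of order $(\log\log N/\log N)^b$.

## 5. Estimators with unknown tails or unknown noise variance

### 5.1. Unknown tails

On Sobolev balls, the gain in Corollary 1(ii) needs no prior information, because the data can check the relevant moment of $\alpha$. Put $\kappa_*=\sum_jt_j/\sum_jt_j^2$ and $W_k=\sum_jt_jY_{k,j}/\sum_jt_j^2$. Given $B_k$, the variables $W_k\sim\mathcal N(\beta_k+\kappa_*\alpha_k,s_0^2)$ and $\hat\alpha_k\sim\mathcal N(\alpha_k,\Sigma_{11})$ are independent. The Hermite polynomials $H_j(y)=\mathbb E(y+i\sqrt{\Sigma_{11}}\,\xi)^j$ satisfy $\mathbb E[H_j(\hat\alpha_k)\mid B_k]=\alpha_k^j$.

Let $\ell=\log N$, $\delta=(\log\ell)^{-1/2}$ and $K=\sqrt\ell/(\log\ell)^3$. Let $n$ be the smallest even integer above $\ell/(\log\ell)^2$. Define

$$\hat\phi_0(u)=\frac{e^{s_0^2u^2/2}}N\sum_ke^{iuW_k}\sum_{j=0}^{n-1}\frac{(-i\kappa_*u)^j}{j!}H_j(\hat\alpha_k),\qquad \hat\phi_\infty(u)=\frac{e^{s_\infty^2u^2/2}}N\sum_ke^{iu\hat\beta_k},$$

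$$\mathcal T=\Big\{\max_k|\hat\alpha_k|\le\ell,\quad \frac1N\sum_kH_n(\hat\alpha_k)\le K^n\Big\}.$$

On $\mathcal T$ we use $\hat\phi_0$ with cutoff $m_0=\sqrt{(1-\delta)\ell}/s_0$. Otherwise we use $\hat\phi_\infty$ with cutoff $m_\infty=\sqrt{(1-\delta)\ell}/s_\infty$. We project the chosen values on the complex unit disc and invert the Fourier transform. Call the result $\tilde f$.

**Theorem 4.** *Assume [A1]–[A4] with fixed times. For all $b,L>0$,*

$$\sup_{P:\ |f_\beta|_b^2\le L}\mathbb E\|\tilde f-f_\beta\|^2\le(1+o(1))\frac L{2\pi}\left(\frac{s_\infty^2}{\log N}\right)^b .$$

*For all $p>2$ and $M>1$, the same bound holds with $s_0$ in place of $s_\infty$ when the supremum is restricted to $\mathbb Ee^{|\alpha|^p}\le M$.*

One estimator thus attains the exact Sobolev constants of both Corollary 1(i) and Corollary 1(ii).

### 5.2. Unknown noise variance

Let $J\ge3$, let $\hat\sigma^2$ be the pooled residual variance, and put $\tilde\sigma^2=(1+N^{-1/2}\log N)\hat\sigma^2$. Compute (8) and its cutoff with $\tilde\sigma$ in place of $\sigma$, and project the result on the ball of radius $N$ in $\mathbb L^2$.

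**Proposition 3.** *For $J\ge3$ and each fixed $\sigma>0$, this estimator attains the risk of Theorem 1. It also satisfies the upper bound of Theorem 2, with an extra factor $(\log N)^2$.*

## 6. Numerical illustration

Comte and Samson [2012] run their simulations with $J=6$ and $t_j=2j$. For this design, $s_0^2=\sigma^2/364$, $s_\infty^2=\sigma^2/70$ and $\Sigma_{11}=13\sigma^2/15$. Their normalized consecutive differences have noise variance $\sigma^2/2$. Table 1 evaluates (3).

| Method or assumption | Variance divided by $s_0^2$ |
|---|---|
| Consecutive differences | 182 |
| Best difference-based estimator | 5.2 |
| Minimax, $\tau=2\sigma$ | 4.57 |
| Minimax, $\tau=\sigma$ | 3.53 |
| Minimax, $\tau=\sigma/2$ | 2.29 |
| Minimax, bounded intercept | 1 |

*Table 1. Effective variances. The asymptotic Sobolev risk is proportional to their $b$-th power.*

Under (15) with $\rho=s_\infty^2$, optimizing the bound in Proposition 1 of Comte and Samson [2012] gives the exponent $1/36$. The best difference-based exponent is $1/2$. With a bounded intercept, the minimax exponent is $26/31$.

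These figures are values of asymptotic formulas, not simulation results. The limits may be approached slowly, especially in Theorem 4.

## 7. Conclusion

With Gaussian noise and fixed uncentred times, differencing is asymptotically efficient on Sobolev balls for intercept tails $e^{-|x|^p}$ with $p<2$. For $p>2$, the intercept can be handled as well as if it were observed. Formula (3) describes the transition at $p=2$.

We have not determined the logarithmic factor in Theorem 2, nor whether the constant in (3) can be attained without knowing $\tau$. Non-Gaussian noise and growing $J$ are also outside the scope of these results.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Apply (5) with $t=\theta/2$ at the points $x/\sqrt{\tanh\theta}$ and $y/\sqrt{2a\coth\theta}$. Using $\sinh(\theta/2)=\sqrt{a/2}$, $\coth(\theta/2)=\sinh\theta/a$ and $\sinh^2\theta=a(a+2)$, we get

$$e^{-x^2/2}\,\gamma_a(y-x)\,e^{y^2/(4+4a)}=\sum_ne^{-(2n+1)\theta/4}e_n(x)\tilde e_n(y).$$

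Integrating against $\tilde e_n(y)$ gives (i). Integrating against $e_n(x)$ gives

$$\mathbb E[e_n(x)\mid x+\sqrt a\,\xi=y]=\left(\frac{1+a}{2\pi}\right)^{1/4}e^{-(2n+1)\theta/4}\frac{\tilde e_n(y)}{\sqrt{\gamma_{1+a}(y)}} .$$

Since $1+a\le e^\theta$, this proves (ii).

For (iii), let $0<z<1$, $p=\tanh\theta=(1-q)/(1+q)$ and $w=(1-z)/(1+z)$. By (5),

$$\sum_nz^ne_n(x)e_n(y)=\frac1{\sqrt{\pi p(1-z^2)}}\exp\left(-\frac{w(x+y)^2}{4p}-\frac{(x-y)^2}{4pw}\right).$$

Multiply by $e^{iv(x-y)-(x^2+y^2)/2}$ and integrate in the variables $(x\pm y)/\sqrt2$. This yields

$$G_v(z)=\frac{2\sqrt{\pi p}}{(1+z)\sqrt{(p+w)(1+pw)}}\exp\left(-\frac{v^2pw}{1+pw}\right).$$

Now $p+w=\frac{2(1-qz)}{(1+q)(1+z)}$ and $1+pw=\frac{2(1+qz)}{(1+q)(1+z)}$, which gives (6) on $(0,1)$. The right side of (6) is analytic for $|z|<1/q$, so the identity holds on that disc. □

### A.2. Proof of Proposition 1

Apply $(1+\sum_lz_l\partial_{z_l})^3$ to $\prod_lG_{\kappa_lu}(z_l)$, and evaluate at $z_l=e^{\lambda\theta_l}$ with $|\lambda|\le1$. There $q_lz_l\le e^{-\theta_l}$ and $z_l\le e^{|\lambda|\bar\theta}$. Each derivative produces a factor of order at most $1+u^2$. Therefore

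$$\sum_n(1+|n|)^3|\Phi_n(u)|^2e^{\lambda D_n(u)}\le C(1+u^2)^3e^{u^2S(\lambda)}, \tag{16}$$

with $C$ as in the statement and $|\lambda|$ in place of $\lambda$.

*Bias.* By (4) and Lemma 1(i), $\mathbb E[\Gamma(u)\mid B]$ is the part of (7) with $D_n(u)\le\log N$. The $e_n$ are uniformly bounded, $\mathbb Ee^{|x|^2/2}\le M$, and $\sum_n(1+|n|)^{-3}<\infty$. The Cauchy–Schwarz inequality gives

$$|\mathbb E\Gamma(u)-\mathbb Ee^{iu\omega}|^2\le C\sum_{D_n(u)>\log N}(1+|n|)^3|\Phi_n(u)|^2 .$$

*Second moment.* Since $y^2/(1+a)\le x^2+(y-x)^2/a$, the density of $X$ at $y$ is at most $M\prod_l(2\pi a_l)^{-1/2}e^{-y_l^2/(2+2a_l)}$. This cancels the exponential weight in $|\Gamma(u)|^2$. By orthonormality of the $\tilde e_n$,

$$\mathbb E|\Gamma(u)|^2\le M\prod_{l=1}^d\frac{e^{\theta_l/2}}{\sqrt{2\pi a_l}}\sum_{D_n(u)\le\log N}|\Phi_n(u)|^2e^{D_n(u)} .$$

The product is bounded, because $e^{\theta/2}/\sqrt{2a}=1/(1-e^{-\theta})$.

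The left side of (11) is thus at most $C\sum_n(1+|n|)^3|\Phi_n(u)|^2\min(1,e^{D_n(u)}/N)$. Now use $\min(1,t)\le t^\lambda$ and (16). Parseval's formula then gives (12). □

### A.3. Proof of Proposition 2

Differentiating (9), we find

$$\Lambda_\theta'(\lambda)=\frac{\theta\sinh\theta\cosh\theta}{2\cosh^2((1-\lambda/2)\theta)} . \tag{17}$$

So $\Lambda'_\theta(\lambda)/\Lambda'_\theta(0)$ lies between $e^{-|\lambda|\theta}$ and $e^{|\lambda|\theta}$. For $0\le\lambda\le1$ it follows that

$$S(\lambda)\le\lambda s_Q^2e^{\lambda\bar\theta},\qquad S(-\lambda)\le-\lambda s_Q^2e^{-\lambda\bar\theta}. \tag{18}$$

**Proof of (i).** Put $\delta=m_N^{-1/2}$ and $\lambda=\delta/\bar\theta$. By (18) and [A6], for large $N$,

$$m^2S(\lambda)-\lambda\log N\le-(1-e^{-\delta})\lambda s_Q^2m_N^2\le-c_0m_N/2 .$$

The last term of (12) is therefore $o(m_N^{-2b})$. The first term is at most $m^{-2b}(L-L(m))/2\pi$, where $L(m)$ is the infimum of $\int_{-m}^m|\mathbb Ee^{iu\omega}|^2(1+u^2)^bdu$ under [A5]. It remains to show that the monotone limit $L(\infty)$ is at least $L_0$.

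We may assume that $\mathbf c$ is in the range of $Q$, since otherwise $L_0=0$. We may then replace $B$ by its projection on that range. The laws on this subspace that satisfy [A5] form a weakly compact set. Let $P$ be a limit point of near-minimizers as $m\to\infty$. By dominated convergence, $\int_{-A}^A|\mathbb E_Pe^{iu\omega}|^2(1+u^2)^bdu\le L(\infty)$ for every $A$. Hence $\omega$ has a density under $P$, and $L_0\le L(\infty)$.

**A two-point bound.** Suppose that $P_+$ and $P_-$ belong to the class and have targets $f^\pm$. Let TV be the total variation distance between the two laws of the sample. Since $\|\hat f-f^+\|^2+\|\hat f-f^-\|^2\ge\frac12\|f^+-f^-\|^2$,

$$R_N\ge\tfrac14\|f^+-f^-\|^2(1-\mathrm{TV}). \tag{19}$$

We use pairs $P_\pm=(1-\pi_0)\nu+\pi_0(1\pm U)\mathbb G$, where $\nu$ and $\mathbb G$ are laws of $B$, $|U|\le1$ and $\mathbb E_{\mathbb G}U=0$. The $\chi^2$ divergence of either law of $\hat B$ from the one with $U=0$ is at most $\pi_0\mathbb E_{\mathbb G}[\mathbb E_{\mathbb G}(U\mid\hat B)^2]$. Consequently

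$$N\pi_0\,\mathbb E_{\mathbb G}\big[\mathbb E_{\mathbb G}(U\mid\hat B)^2\big]\to0\quad\Longrightarrow\quad\mathrm{TV}\to0. \tag{20}$$

**Proof of (ii).** We use the coordinates (4) of $\tilde Q$, and write $s=s_{\tilde Q}$. Then $d=2$, $a_0=0$ and $\omega=\kappa^\top x$. The number $|\kappa|^2=\mathbf c^\top\tilde Q^{-1}\mathbf c$ does not depend on $N$, and $D_n(u)=D_n$ does not depend on $u$. Let $\mathbb G=\mathcal N(0,\tilde Q^{-1})$. Under $\mathbb G$, the vector $x$ is standard normal and $e^{B^\top QB/2}$ is integrable.

*The centre.* Fix $0<\eta<\min(1,(L-L_0)/2)$. Choose $\nu$ satisfying [A5] strictly, with $|f_\omega|_b^2<L_0+\eta$. Strictness is obtained by shrinking $B$ slightly. Then fix $\pi_0>0$ so small that

- the target $f^0$ of $(1-\pi_0)\nu+\pi_0\mathbb G$ satisfies $|f^0|_b^2<L_0+\eta$;
- $\int e^{B^\top QB/2}\,d(\nu+2\pi_0\mathbb G)\le M$.

Every pair $P_\pm$ of the above form then satisfies [A5].

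*The perturbation.* Let $u=e^\eta\sqrt{\log N}/s$, which tends to infinity, and let $\bar D=e^{\eta/2}\log N$. Split

$$e^{-|x|^2/2}\cos(u\omega)=F+V,\qquad F=\sum_{D_n>\bar D}\mathrm{Re}\,\Phi_n(u)\,e_n,\qquad V=\sum_{D_n\le\bar D}\mathrm{Re}\,\Phi_n(u)\,e_n .$$

Let $\mu=\mathbb E_{\mathbb G}F$. By Lemma 1(ii) and $\sum_n|\Phi_n(u)|^2=\pi$,

$$\mu^2\le\mathbb E_{\mathbb G}\big[\mathbb E_{\mathbb G}(F\mid\hat B)^2\big]\le\pi e^{-\bar D}=o(1/N). \tag{21}$$

We next show that $V$ is negligible. Put $\Pi(v)=\sum_{D_n\le\bar D}(1+|n|)^3|\Phi_n(v)|^2$. By (16), $\Pi(v)\le C(1+v^2)^3$ for all $v$. For $|v|\ge u$ we have $\bar D\le e^{-3\eta/2}s^2v^2$. Apply (16) at $-\lambda$, with $\lambda=\eta/\bar\theta$, and use (18) and $\lambda s^2\ge c_0\eta$. This gives

$$\Pi(v)\le C(1+v^2)^3\exp\big(\lambda\bar D-\lambda s^2e^{-\eta}v^2\big)\le Ce^{-cv^2},\qquad |v|\ge u. \tag{22}$$

In particular $\|V\|_\infty^2\le C\Pi(u)\to0$, so $\|F-\mu\|_\infty\le2$ for large $N$.

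*Its effect on the target.* Let $H$ be the density of the image of $(F-\mu)\mathbb G$ under $\omega$. Then $H=H^{(1)}-H^{(2)}$, where

$$H^{(1)}(y)=\tfrac12\gamma_{|\kappa|^2/2}(y)\cos(uy),\qquad (H^{(2)})^*(v)=\frac1{2\pi}\sum_{D_n\le\bar D}\mathrm{Re}\,\Phi_n(u)\,\Phi_n(v)+\mu e^{-|\kappa|^2v^2/2}.$$

The sum has modulus at most $\sqrt{\Pi(u)\Pi(v)}$. By (21) and (22),

$$|H^{(2)}|_b^2\le Cu^{2b+7}e^{-cu^2}+C\mu^2\to0 .$$

The transform of $H^{(1)}$ consists of two fixed Gaussian bumps centred at $\pm u$. Hence $\|H\|$ has a positive limit, and $|H|_b^2\sim2\pi u^{2b}\|H\|^2$.

*Conclusion.* Take $U=A(F-\mu)$, with $A>0$ defined by $|\pi_0AH|_b^2=L-L_0-2\eta$. Then $A\asymp u^{-b}\to0$, so $|U|\le1$ for large $N$. The targets are $f^\pm=f^0\pm\pi_0AH$.

The sequence $AH$ is bounded for $|\cdot|_b$, and its Fourier transform tends to zero uniformly. It therefore tends weakly to zero in the Sobolev space. As $f^0$ is fixed, $|f^\pm|_b^2\le L-\eta+o(1)$, and $P_\pm\in\mathcal P$ for large $N$. By (19), (20) and (21),

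$$R_N(\mathcal P)\ge(1-o(1))\|\pi_0AH\|^2=(1-o(1))\frac{L-L_0-2\eta}{2\pi}\,e^{-2b\eta}\left(\frac{s^2}{\log N}\right)^b .$$

Letting $\eta\to0$ ends the proof. □

### A.4. Proof of Theorem 2

Write $\theta=\theta_1$, $\kappa=\kappa_1\ne0$ and $\Lambda=\Lambda_\theta$. By (17), $S''>0$ on $[0,1]$. The derivative of $\lambda/(\rho+S(\lambda))$ has the sign of $\rho+S(\lambda)-\lambda S'(\lambda)$, which decreases strictly from the value $\rho$. So there is a unique maximizer, denoted by $\lambda$ from now on, and

$$\rho+S(\lambda)-\lambda S'(\lambda)\ge0,\quad\text{with equality if }\lambda<1. \tag{23}$$

We have $\lambda<1$ if and only if $\rho<S'(1)-S(1)$. Since $\Lambda(1)=a_1$ and $\Lambda'(1)=a_1\theta\coth\theta$, this is the stated threshold.

Let $m^2=\lambda\log N/(\rho+S(\lambda))$. Then $e^{-\rho m^2}=N^{-\lambda}e^{m^2S(\lambda)}=N^{-r_\tau}$, and (12) gives the upper bound. We turn to the lower bound.

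*One Hermite coefficient.* Let

$$z=e^{\lambda\theta},\qquad n=\lceil\kappa^2m^2\Lambda'(\lambda)/\theta\rceil,\qquad E=\exp\big(m^2(S(\lambda)-\lambda S'(\lambda))\big).$$

By (23), $E\ge e^{-\rho m^2}\ge1/N$. We claim that, for large $N$,

$$|\varphi_n(\kappa u)|^2\le CEe^{\kappa^2\Lambda(\lambda)(u^2-m^2)}\ \text{ for all }u,\qquad |\varphi_n(\kappa u)|^2\ge\frac{cE}m\ \text{ for }|u-m|\le\frac1m . \tag{24}$$

The first bound follows from $|\varphi_n(v)|^2\le z^{-n}G_v(z)$. For the second, let $v=\kappa u$, so that $n-v^2\Lambda'(\lambda)/\theta=O(1)$. Cauchy's formula gives

$$\frac{|\varphi_n(v)|^2z^n}{G_v(z)}=\frac1{2\pi}\int_{-\pi}^\pi\frac{G_v(ze^{it})}{G_v(z)}e^{-int}dt .$$

For $|t|\le\pi$ we have

$$\psi(ze^{it})-\psi(z)=\frac{it\Lambda'(\lambda)}\theta-\frac{t^2\Lambda''(\lambda)}{2\theta^2}+O(|t|^3),$$

$$\mathrm{Re}\,\big(\psi(z)-\psi(ze^{it})\big)=\frac{(1-q^2)z(1-qz)(1-\cos t)}{2(1+qz)|1+qze^{it}|^2}\ge ct^2 .$$

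Substitute $t=t'/|v|$ and apply dominated convergence. We obtain

$$|v|\,|\varphi_n(v)|^2z^n/G_v(z)\to\theta/\sqrt{2\pi\Lambda''(\lambda)}$$

along any sequence with $|u-m|\le1/m$. Since $z^{-n}G_v(z)\asymp E$ there, (24) follows.

*The two laws.* Recall that $\alpha=\tau x_1$ and $\beta=x_0+\kappa x_1$. Let $\mathbb G$ be the law under which $(x_0,x_1)$ has density $\gamma_{m^2}(x_0)\gamma_1(x_1)$. Let

$$U=A\sin(mx_0)e_n(x_1),\qquad A^2=\sqrt{\tanh\theta}\;e^{-\rho m^2}/E .$$

Then $|U|\le1$, and $x_1$ is standard normal under both probability laws $(1\pm U)\mathbb G$. Let $\mathbb G_\pm$ be these laws conditioned on $|x_1|\le K:=2\sqrt{\log N}$. The excluded event has probability at most $N^{-2}$, and $\mathbb E_{\mathbb G_\pm}e^{x_1^2/2}\le K$ for large $N$.

Let $\nu$ be a centred Gaussian law that satisfies (13) and (15) strictly. It suffices to give $\alpha$ a small variance and $\beta$ a large one. Put

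$$P_\pm=(1-\pi_0)\nu+\pi_0\mathbb G_\pm,\qquad \pi_0=c_1/K .$$

For small $c_1>0$, both laws satisfy (13).

Their slope densities are $f^0\pm H$. The transform of $f^0$ differs from $(1-\pi_0)\mathbb E_\nu e^{iu\beta}$ by at most $\pi_0e^{-m^2u^2/2}$. Also,

$$|H^*(u)|\asymp\pi_0A\,\big|e^{-m^2(u-m)^2/2}-e^{-m^2(u+m)^2/2}\big|\,\big|\varphi_n(\kappa u)+O(N^{-2})\big| .$$

For fixed $C_1$ we have $\int e^{-m^2(u-m)^2+C_1(u^2-m^2)}du=O(1/m)$. Thus (24) gives

$$\int|H^*(u)|^2e^{\rho u^2}du\le\frac{C\pi_0^2}m\to0,\qquad \|H\|^2\ge\frac{c\,\pi_0^2A^2E}{m^2}\ge\frac{c\,N^{-r_\tau}}{(\log N)^2}.$$

In particular, $P_\pm$ satisfy (15) for large $N$.

*They cannot be distinguished.* Removing the conditioning changes each law of the sample by at most $1/N$ in total variation, so it suffices to check (20). Under $\mathbb G$, the conditional law of $x_0$ given $X_0$ is normal with variance $a_0m^2/(a_0+m^2)\ge a_0-a_0^2/m^2$. Hence $|\mathbb E_{\mathbb G}(\sin(mx_0)\mid X_0)|\le Ce^{-a_0m^2/2}$. By independence and Lemma 1(ii),

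$$\mathbb E_{\mathbb G}\big[\mathbb E_{\mathbb G}(U\mid\hat B)^2\big]\le CA^2e^{-a_0m^2-n\theta}\le C\exp\big(-m^2[\rho+S(\lambda)+(1-\lambda)S'(\lambda)]\big).$$

By (23), the bracket equals $(\rho+S(\lambda))/\lambda$, whether $\lambda<1$ or $\lambda=1$. The right side is therefore $C/N$. Since $\pi_0\to0$, (20) applies, and (19) gives the lower bound. □

### A.5. Proof of Corollary 1

(i) The upper bounds follow from Proposition 2(i) and (12) with $Q=0$. They are attained by estimators built on the $\hat\beta_k$.

For $p<2$ and any $\tau,\eta>0$, there is $C$ such that $e^{|y|^p}\le1+\eta+C(e^{y^2/2\tau^2}-1)$ for all $y$. So, for every $\tau$, the class contains a class (13) with some constant $M'>1$. As $\tau\to\infty$, we have $s_\tau\to s_\infty$, and eventually $r_\tau=\rho/(\rho+s_\infty^2)$. Theorems 1 and 2 give the lower bounds.

As a by-product, we recover that ordinary deconvolution with $\mathcal N(0,s^2)$ noise has level $s$. Indeed, choose a design with $s_\infty=s$. The upper bounds above use only the $\hat\beta_k$, and the lower bounds hold for all estimators.

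(iii) The law of the differences depends only on $f_\beta$, and the $\hat\beta_k$ are sufficient for it. A condition on $\alpha$ does not restrict $f_\beta$. The problem is therefore ordinary deconvolution with variance $s_\infty^2$.

(ii) If the $\alpha_k$ are observed, then $W_k-\kappa_*\alpha_k$ equals $\beta_k$ plus an independent $\mathcal N(0,s_0^2)$ error. These variables are sufficient in the submodel where $\alpha$ has a fixed law and is independent of $\beta$. This gives the level of the oracle, and hence the lower bounds.

For the upper bounds, note that for every $\tau$ the class is contained in a class (13) with some finite constant. As $\tau\to0$, we have $s_\tau\to s_0$. Moreover $\Lambda_\theta(\lambda)\le e^{\lambda\theta}/2$ and $a_1\sim e^{\theta_1}/2$, so (14) gives $S(\lambda)\to\lambda s_0^2$ for each $0<\lambda<1$. Thus $\liminf_{\tau\to0}r_\tau\ge\rho/(\rho+s_0^2)$. □

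### A.6. Proof of Theorem 3

Write $\Delta=\Delta_N$ and $\mathbf z=(-\bar t,1)^\top$. Then

$$\Sigma=s_\infty^2\mathbf z\mathbf z^\top+\mathrm{diag}(\sigma^2/J,0),\qquad s_\infty^2\asymp\Delta^{-2},$$

and $\Sigma^{-1}$ is bounded. By (14), $a_0=O(1)$, $\kappa_1\to-\tau/T$ and $\theta_1=2\log(1/\Delta)+O(1)$. Hence $s_Q^2\sim\tau^2T^{-2}\log(1/\Delta)$.

For $\tilde Q=Q+\eta I$, the $a_l$ are the eigenvalues of $\tilde Q^{1/2}\Sigma\tilde Q^{1/2}$. The $\kappa_l$ are the coordinates of $\tilde Q^{-1/2}\mathbf c$ in an orthonormal eigenbasis. So $a_1\asymp\Delta^{-2}$ and $a_2\asymp1$, and the leading eigenvector is asymptotically parallel to $\tilde Q^{1/2}\mathbf z$. It follows that

$$\kappa_1^2\sim\frac{(\mathbf c^\top\mathbf z)^2}{\mathbf z^\top\tilde Q\mathbf z}\to\frac1{T^2/\tau^2+\eta(1+T^2)},\qquad s_{\tilde Q}^2\sim\kappa_1^2\log(1/\Delta).$$

(i) If $\log(1/\Delta)=o(\log N)$, then [A6] holds for both $Q$ and $\tilde Q$. Proposition 2, followed by $\eta\to0$, gives the stated equivalent.

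Otherwise, $\log(1/\Delta)\ge c\log N$ along a subsequence. Take $\tilde Q=Q+I$ and the centre constructed in A.3, for which $|f^0|_b^2<L/2$. Now choose $F=e_{(n,0)}$, with $n$ fixed and so large that $n\theta_1\ge2\log N$. By Lemma 1(ii), (21) holds with the bound $N^{-2}$. We have

$$H^*(v)=\Phi_{(n,0)}(v)/2\pi-\mu e^{-|\kappa|^2v^2/2}.$$

Formula (6) at $z=1/2$ gives $|\Phi_{(n,0)}(v)|\le Ce^{-cv^2}$, so $|H|_b$ is bounded. In the first coordinate $q\to0$, and (6) gives

$$|\varphi_n(v)|^2\to\sqrt\pi\,e^{-v^2/2}(v^2/2)^n/n!$$

locally uniformly. In the second coordinate, $|\varphi_0(v)|^2=G_v(0)\ge ce^{-v^2/2}$. Hence $\|H\|$ is bounded away from zero.

With $U=A(F-\mu)$ and a small constant $A$, both laws $P_\pm$ belong to $\mathcal P$. By (19) and (20), $R_N(\mathcal P)$ does not tend to zero.

(ii) As in A.5, the problem is ordinary deconvolution with variance $s_\infty^2$. If $\Delta^2\log N\to\infty$, use (12) with $Q=0$, $\lambda=1$ and $m^2=\log N/(2s_\infty^2)$.

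Otherwise, $s_\infty^2\ge c\log N$ along a subsequence. Take a density $\phi$ whose transform is smooth and supported in $[-1,1]$, dilated so that $|\phi|_b^2<L$. Let $f^\pm(y)=\phi(y)(1\pm A\cos uy)$, with a large constant $u$ and then a small constant $A$. These densities lie in the Sobolev ball. The function $h=(f^+-f^-)\star\gamma_{s_\infty^2}$ satisfies

$$\|h\|_1\le\|h^*\|+\|(h^*)'\|\le C(1+s_\infty^2)e^{-s_\infty^2(u-1)^2/2}=o(1/N).$$

So TV tends to zero, and (19) excludes uniform consistency. □

### A.7. Proof of Theorem 4

Call a quantity *negligible* if it is $O(\ell^{-A})$ for every $A$. Until the last paragraph, all bounds are uniform over all laws $P$. We condition on $B_1,\dots,B_N$, and put

$$\mathcal A=\{\max_k|\alpha_k|\le2\ell\},\qquad \mathcal A'=\mathcal A\cap\Big\{\frac1N\sum_k\alpha_k^n\le2K^n\Big\}.$$

Outside $\mathcal A$, the conditional probability of $\mathcal T$ is at most $\mathbb P(\sqrt{\Sigma_{11}}|\xi|>\ell)$, which is negligible.

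On $\mathcal A$, Jensen's inequality gives $\mathbb E[H_j(\hat\alpha_k)^2\mid B_k]\le(C\ell)^{2j}$ for $j\le n$. The conditional variances of $N^{-1}\sum_kH_n(\hat\alpha_k)$ and of $\hat\phi_0(u)$, for $|u|\le m_0$, are then at most

$$e^{-\delta\ell}(C\ell)^{4n}=\exp\big(-\ell/\sqrt{\log\ell}+O(\ell/\log\ell)\big). \tag{25}$$

This is negligible. Since $K\to\infty$, Chebyshev's inequality shows that $\mathbb P(\mathcal T\setminus\mathcal A')$ is negligible.

On $\mathcal A'$, apply Taylor's formula to $e^{-i\kappa_*u\alpha_k}$. For $|u|\le m_0$, the conditional mean of $\hat\phi_0(u)$ differs from $N^{-1}\sum_ke^{iu\beta_k}$ by at most

$$2(|\kappa_*|m_0K)^n/n!\le2(C/\log\ell)^n,$$

which is negligible. The average $N^{-1}\sum_ke^{iu\beta_k}$ has mean $f_\beta^*(u)$ and variance at most $1/N$. After projection on the unit disc, the error never exceeds $2$. So the expected squared error of the projected $\hat\phi_0(u)$ on the event $\mathcal T$ is negligible.

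The mean squared error of $\hat\phi_\infty(u)$ is at most $e^{-\delta\ell}$ for $|u|\le m_\infty$. By Parseval's formula, up to a negligible term,

$$\mathbb E\|\tilde f-f_\beta\|^2\le\frac L{2\pi}\big(\mathbb P(\mathcal T)\,m_0^{-2b}+\mathbb P(\mathcal T^c)\,m_\infty^{-2b}\big).$$

Since $m_0\ge m_\infty$, the first claim follows.

Now assume $\mathbb Ee^{|\alpha|^p}\le M$ with $p>2$. By a union bound, the events $\max_k|\alpha_k|>\ell/2$ and $\max_k|\hat\alpha_k-\alpha_k|>\ell/2$ have negligible probability. Also $\mathbb E\alpha^n\le M(n/p)^{n/p}$, so

$$\mathbb P\Big(\frac1N\sum_k\alpha_k^n>K^n/2\Big)\le2M(\ell^{1/p}/K)^n .$$

This is negligible because $p>2$. With (25) and Chebyshev's inequality, we conclude that $\mathbb P(\mathcal T^c)$ is negligible. This gives the second claim. □

### A.8. Proof of Proposition 3

Let $\eta_N=N^{-1/2}\log N$ and $\Omega=\{1\le\tilde\sigma^2/\sigma^2\le1+2\eta_N\}$. The usual $\chi^2$ tail bound gives $\mathbb P(\Omega^c)\le2e^{-c(\log N)^2}$. The loss is $O(N^2)$, so $\Omega^c$ contributes less than any power of $1/N$. For large $N$, the projection does not increase the loss.

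The variable $\tilde\sigma$ is independent of the $\hat B_k$. Fix its value in $\Omega$, and let $\tilde{\mathbb E}$ denote expectation in the model with the same $P$ and noise level $\tilde\sigma$. The likelihood ratio of the true least squares error with respect to that model is at most $\tilde\sigma^2/\sigma^2\le2$. The corresponding $\chi^2$ divergence is $(1-w)^2/(w(2-w))=O(\eta_N^2)$, where $w=\sigma^2/\tilde\sigma^2$. Hence

$$\mathbb E|\Gamma(u)|^2\le2\tilde{\mathbb E}|\Gamma(u)|^2,\qquad |\mathbb E\Gamma(u)-\tilde{\mathbb E}\Gamma(u)|^2\le\frac{C(\log N)^2}N\,\tilde{\mathbb E}|\Gamma(u)|^2 .$$

Apply (11) under $\tilde{\mathbb E}$. Then (12) holds conditionally, with $S$ computed at $\tilde\sigma$ and with its last term multiplied by $C(\log N)^2$.

In Theorem 1, this factor is absorbed by $e^{-c_0m_N/2}$, and $s_Q$ is continuous in $\sigma$. In Theorem 2, $r_\tau$ is locally Lipschitz in $\sigma$, and $N^{O(\eta_N)}\to1$. Both claims follow. □
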